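# A Quadratic Barrier and Optimal Designs for $\ell_\infty$ Estimation in High-dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurring aim in sparse regression is to estimate every coefficient to within $\sqrt{\log p/n}$ under a regularity condition on the design. We study when any design allows this. If $p\ge 2n$, then for every design and every estimator some $K$-sparse vector is estimated with $\ell_\infty$ error of order at least $K/(n\sqrt{\log n})$. This holds in the Gaussian linear model and, under mild size conditions, in logistic regression. Nearly $K^2$ observations are therefore necessary.

For the linear model the lower bound is the exact order of the risk of the best design when $p^{1/2+\varepsilon}\le K\le n^{1-\varepsilon}$. Among weakly correlated designs we determine the optimal rate on both sides of $K=\sqrt p$. It is attained by an algebraic design and a polynomial-time correction of the support detection and root finding algorithm. When $p$ is polynomially larger than $n$, this design needs $n\asymp K^2$ observations, whereas a Gaussian design needs $n\asymp K^2\log p$.

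## 1 Introduction

In a generalized linear model (GLM), the responses $y_1,\dots,y_n$ are independent, and $y_l$ has density $\exp[y\theta_l-c(\theta_l)]$ with respect to a fixed measure. Here $\theta=X\beta^*$, the design $X\in\mathbb R^{n\times p}$ is known, and $\beta^*$ has at most $K$ nonzero entries. The linear model $y\sim N(X\beta^*,I_n)$ and logistic regression are the main examples.

When $p>n$, a good design with $n\asymp K\log p$ rows gives the optimal $\ell_2$ error for every $K$-sparse $\beta^*$, and essentially no design does better [5]. The corresponding target in $\ell_\infty$ is $\sqrt{\log p/n}$. The Lasso [17] and the support detection and root finding (SDAR) algorithm [13] reach it when all column correlations are $O(1/K)$. By the Welch bound this requires $n\gtrsim K^2$.

Weaker conditions have therefore been sought. Ye and Zhang [21] use cone invertibility factors. Huang et al. [12] extend SDAR to GLMs and derive an $\ell_\infty$ bound from a restricted invertibility condition. Behind these results lies the question of whether any condition on the design can deliver the target with far fewer than $K^2$ observations.

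Existing results do not settle this. If $\beta^*$ is fixed before a random design is drawn, nearly linear sample sizes suffice [6, 14]. The known quadratic lower bounds use an additional source of difficulty: a least favorable unknown covariance [2], signals that are not sparse [19], or adversarial noise [6]. Chen, Li, Tian and Zhu [6] ask whether the barrier can be circumvented when the noise is independent of the design. For Gaussian designs with adversarial noise, they conjecture that the exact sample size is $K^2\log(p/K)$.

This paper shows that the barrier is present for every design, with exactly sparse coefficients and the model's own noise. It also gives matching upper bounds. Let $n^{1+\varepsilon}\le p\le n^{1/\varepsilon}$ and $K\le n^{1-\varepsilon}$. In the linear model the minimax $\ell_\infty$ error has the order of $\sqrt{\log p/n}$ plus the following term.

| Design | $K\le p^{1/2-\varepsilon}$ | $K\ge p^{1/2+\varepsilon}$ |
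|---|---|---|
| Best of all designs | between $\frac{K}{n\sqrt{\log p}}$ and $\frac{K\sqrt{\log p}}{n}$ | $\frac{K}{n\sqrt{\log p}}$ |
| Best with correlations at most $n^{-\varepsilon}$ | $\frac{K\sqrt{\log p}}{n}$ | $\frac{K}{n\sqrt{\log p}}$ |
| Gaussian | $\frac{K\log p}{n}$ | $\frac Kn$ |

The upper left entry leaves a factor $\log p$ open. The other five are exact up to constants.

Section 2 derives the estimator. Section 3 gives lower and upper bounds for a given design. Section 4 treats optimal and Gaussian designs, and Section 5 concludes. All proofs are in the Appendix.

## 2 Derivation of the corrected SDAR estimator

We first fix notation. The columns of $X$ are $x_1,\dots,x_p$, and $X$ is *standardized* if $\|x_j\|_2^2=n$ for all $j$. Put
$$Q=X^TX/n,\qquad \mu=\max_{i\ne j}|Q_{ij}|,\qquad \delta_s=\max_{|A|\le s}\|Q_{AA}-I\|_{\rm op}.$$
We write $Z$ for a standard normal variable and $H_k$ for the Hermite polynomials, with $EH_k(Z)^2=k!$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed exponents $\gamma$ and $\varepsilon$. Both $n$ and $p$ are assumed larger than such a constant.

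The minimax $\ell_\infty$ error of a design is
$$\mathcal R_\infty(X,K)=\inf\Big\{r:\ \text{some }\hat\beta\text{ has }\sup_{\|\beta^*\|_0\le K}P_{\beta^*}\big(\|\hat\beta-\beta^*\|_\infty>r\big)\le \tfrac14\Big\}.$$
Estimators may be randomized. The coordinatewise error $\mathcal R_{\rm co}(X,K)$ is defined in the same way with $\max_jP_{\beta^*}(|\hat\beta_j-\beta^*_j|>r)$. Thus $\mathcal R_{\rm co}\le\mathcal R_\infty$. The rates involve the increasing function
$$\psi(\kappa)=\sqrt{\frac{\log(e+\kappa)}{\log(e+1/\kappa)}},\qquad \kappa>0 .$$

Consider the linear model with a standardized design. Let $\tilde\beta$ be a pilot estimate and put $h=\beta^*-\tilde\beta$. Let $d$ be the dual variable, that is, the negative gradient at $\tilde\beta$, computed from independent data. SDAR selects variables from $\tilde\beta+d$, whose bias is $(Q-I)h$. This bias can be of order $\mu\|h\|_1$, even though the entries of $h$ are too small to be located.

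We estimate the bias by applying a scalar function $\phi$ to the normalized entries of $d$. The mean $\Phi(\eta)=E\phi(\eta+Z)$ should be close to $\eta$, to track the entries of $h$. It should also be very flat at zero, so that the many null coordinates contribute little.

Fix $\gamma\in(0,1)$ and an even integer $q$ with $2\le q\le4\log p$. Set
$$\kappa=\frac{qp}{K^2},\quad J=\lceil 6/\gamma\rceil,\quad \lambda^2=32\log\max(\kappa,1),\quad \omega^2=\frac{\gamma\log(e+1/\kappa)}{5J^2},$$
and
$$\phi(z)=z\,1\{|z|>\lambda\}-\sum_{l=1}^J\alpha_l\sin(l\omega z).$$
The coefficients $\alpha_l$ solve the linear equations
$$E[\phi(Z)H_k(Z)]=0,\qquad k=1,3,\dots,2J-1. \tag{1}$$

**Lemma 2.1.** *The system (1) has a unique solution, and with $b=\psi(\kappa)$:*

1. *$|\Phi(\eta)-\eta|\le Cb$ for all $\eta$;*
2. *$\Phi^{(k)}(0)=0$ for $0\le k\le 2J$;*
3. *$\|\phi(\eta+Z)\|_8^2\le Cb^2/\kappa$ for $|\eta|\le1$;*
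4. *$|\phi(z)-z|\le Cp^{\gamma/10}$ for all $z$.*

*Proof.* See Appendix A.1.

**Algorithm 1 (corrected SDAR).** Input: $X,y,K,\gamma,q$.

1. Draw $\zeta'\sim N(0,I_n)$ and put $y^\pm=y\pm\zeta'$. These two vectors are independent. Set $\beta^0=0$.
2. Perform $\lceil\log_2(2+\|y^+\|_2)\rceil$ SDAR iterations. In iteration $k$, let $A^k$ index the $K$ largest absolute entries of $\beta^k+X^T(y^+-X\beta^k)/n$. Let $\beta^{k+1}$ be the least squares fit of $y^+$ on $A^k$. Call the last iterate $\tilde\beta$.
3. With $d=X^T(y^--X\tilde\beta)/n$ and $\sigma=\sqrt{2/n}$, output
$$\hat\beta=\tilde\beta+d-\sigma(Q-I)\phi(d/\sigma),$$
where $\phi$ acts entrywise.

## 3 Theoretical properties

We use the following conditions.

- **(A1)** $p\ge2n$, and $\|x_j\|_2^2\le n$ for all $j$.
- **(A2)** Some set of $N\ge 2n$ columns has $|Q_{ij}|\le N^{-\gamma}$ for all distinct $i,j$ in the set.
- **(A3)** $X$ is standardized, $3K\le p$ and $\delta_{3K}\le p^{-\gamma}$.

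**Remark 3.1.** Apart from $p\ge2n$, condition (A1) only fixes the scale. Condition (A2) restricts only a subset of the columns, and $\gamma$ may be arbitrarily small. Condition (A3) can hold with $K$ as large as $n^{1-\varepsilon}$, as Lemma 4.1 shows.

### 3.1 $\ell_\infty$ lower bounds

**Theorem 3.1.** *Consider a GLM with $c''\le1$ on $\mathbb R$. Assume (A1), $K\log p\le n$ and $\max_{l,j}X_{lj}^2\le n/(2\log n)$. Then*
$$\mathcal R_\infty(X,K)\gtrsim\sqrt{\frac{\log p}{n}}+\frac{K}{n\sqrt{\log n}} .$$
*This remains true if $\beta^*$ is restricted to $\|\beta^*\|_2\le1$.*

*Proof.* See Appendix A.2.

In the linear model the size conditions can be dropped and the bound can be sharpened.

**Theorem 3.2.** *Consider the linear model and assume (A1).*

*(i) We have $\mathcal R_\infty(X,K)\gtrsim\sqrt{\log p/n}$ and*
$$\mathcal R_{\rm co}(X,K)\gtrsim \frac1{\sqrt n}+\frac Kn\,\psi\Big(\frac n{K^2}\Big).$$

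*(ii) If (A2) also holds, then*
$$\mathcal R_{\rm co}(X,K)\gtrsim \frac Kn\,\psi\Big(\frac N{K^2}\Big).$$

*Proof.* See Appendix A.3.

**Remark 3.2.** The proofs show that, for some $j$, no test separates $\beta^*_j=0$ from a value of the stated size. Hence no method can select all coefficients of that size while avoiding false selections. The obstruction comes from the other, weak, coefficients. It is absent when every nonzero coefficient is assumed to be large. Since $\|\cdot\|_r\ge\|\cdot\|_\infty$, the $\ell_r$ rate $K^{1/r}\sqrt{\log p/n}$ with $r>2$ also requires $n\gtrsim K^{2-2/r}$, up to logarithms.

**Remark 3.3.** The $\ell_\infty$ bound of [12] has order $L^{-1}\sqrt{\log p/n}$. There $T\ge K$, and $v^T\nabla^2\mathcal L\,v\ge L\|v\|_1\|v\|_\infty$ is assumed for all $2T$-sparse $v$, where $\mathcal L$ is the negative log-likelihood divided by $n$. Take $v$ with one entry equal to $1$ and $2T-1$ entries equal to $\pm(2T-1)^{-1/2}$, and average over the signs. Under (A1) and $c''\le1$ this gives $L\le\sqrt{2/T}$. That bound therefore carries a factor of at least $\sqrt K$. By Theorem 3.1, no other condition or algorithm can reduce the factor to a constant unless $n$ is nearly $K^2$.

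### 3.2 $\ell_\infty$ error bounds

**Theorem 3.3.** *Consider the linear model, assume (A3), and let $\|\beta^*\|_0\le K$.*

*(i) For $q=2$ and each $j$, Algorithm 1 satisfies, with probability at least $3/4$,*
$$|\hat\beta_j-\beta^*_j|\lesssim\frac{1+\mu K\psi(p/K^2)}{\sqrt n}.$$

*(ii) For $q=2\lceil\log p\rceil$, it satisfies, with probability at least $1-3/p$,*
$$\|\hat\beta-\beta^*\|_\infty\lesssim\frac{\sqrt{\log p}+\mu K\psi(p\log p/K^2)}{\sqrt n}.$$

*Proof.* See Appendix A.4.

**Remark 3.4.** The usual bias bound for a one-step estimator is $\mu K\sqrt{\log p/n}$ [22]. For $K\ge p^{1/2+\varepsilon}$, Theorem 3.3 improves it by a factor $\log p$.

Both branches of $\psi$ have precedents in the Gaussian sequence model. The branch $\kappa>1$ governs estimation of a linear functional of a sparse mean [7]. The branch $\kappa<1$ governs estimation of an empirical null [3, 15], and the trigonometric correction is borrowed from that literature. The lower bounds use moment matching, as in [4, 16].

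The next result shows that Theorem 3.1 is sharp up to logarithms for logistic regression when $p$ is polynomial in $n$. Let $\Theta=\{\beta:\|\beta\|_0\le K,\ \|\beta\|_2\le1\}$ and $\lambda_0=\sqrt{\log p/n}$. The variance $1/2$ below only serves to make (A1) hold.

**Theorem 3.4.** *Consider logistic regression with $p\ge 2n$ and $K\log p\le c_0n$, where $c_0$ is a small constant. Let $X$ have i.i.d. $N(0,1/2)$ entries. With probability tending to one, $X$ has the following property. For every $\beta^*\in\Theta$, with probability at least $1-3/p$, the set*
$$\{\beta\in\Theta:\ \|\nabla\mathcal L(\beta)\|_\infty\le\lambda_0,\ |\beta^T\nabla\mathcal L(\beta)|\le\lambda_0\}$$
*is nonempty, and each of its elements $\hat\beta$ satisfies*
$$\|\hat\beta-\beta^*\|_\infty\lesssim\sqrt{\frac{\log p}n}+\frac{K\log p}{n}.$$

*Proof.* See Appendix A.5.

## 4 Optimal and Gaussian designs

This section concerns the linear model with standardized designs. We fix $\varepsilon\in(0,1/2)$ and assume
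$$2n\le p\le n^{1/\varepsilon},\qquad K\le n^{1-\varepsilon}. \tag{2}$$
A design is *weakly correlated* if $\mu\le n^{-\varepsilon}$.

Theorem 3.3 calls for a design with both small $\delta_{3K}$ and the smallest possible $\mu$. Let $m$ be the largest integer with $2^m-1\le n$, and put $r=\lceil25/\varepsilon^2\rceil$. For each column, independently draw $f(z)=\sum_{l=1}^ra_lz^{2l-1}$ with uniform coefficients in $\mathbb F_{2^m}$. Form the vector $((-1)^{{\rm Tr}f(z)})_{z\ne0}$, pad it with zeros to length $n$, and standardize it. We call the result the *BCH design*, since its columns are dual BCH codewords. The *Gaussian design* has independent standardized Gaussian columns.

**Lemma 4.1.** *Under (2), with probability tending to one, both designs satisfy (A3) with $\gamma=\varepsilon^2/4$. Moreover, $\mu\lesssim n^{-1/2}$ for the BCH design and $\mu\lesssim\sqrt{\log p/n}$ for the Gaussian design.*

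*Proof.* See Appendix A.6.

**Theorem 4.1.** *Assume (2).*

*(i) Over all standardized designs,*
$$\sqrt{\frac{\log p}n}+\frac Kn\psi\Big(\frac{n}{K^2}\Big)\ \lesssim\ \inf_X\mathcal R_\infty(X,K)\ \lesssim\ \sqrt{\frac{\log p}n}+\frac Kn\psi\Big(\frac{p\log p}{K^2}\Big).$$
*The two sides differ by a factor $O(\log p)$. If $K\ge p^{1/2+\varepsilon}$, both have order $K/(n\sqrt{\log p})$.*

*(ii) Over weakly correlated designs,*
$$\inf_X\mathcal R_{\rm co}(X,K)\asymp\frac1{\sqrt n}+\frac Kn\sqrt{\frac{\log(e+p/K^2)}{\log(e+K^2/p)}} .$$
*The same formula holds for $\mathcal R_\infty$, with first term $\sqrt{\log p/n}$, outside the window $p/\log p<K^2<p\log^2p$. Inside the window it holds up to a factor $O(\log\log p)$.*

*The upper bounds are attained by Algorithm 1 on the BCH design.*

**Theorem 4.2.** *Assume (2) and $p\ge n^{1+\varepsilon}$. With probability tending to one, the Gaussian design satisfies*
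$$\mathcal R_\infty(X,K)\asymp\sqrt{\frac{\log p}n}+\begin{cases}K\log p/n,&K\le p^{1/2-\varepsilon},\\ K/n,&K\ge p^{1/2+\varepsilon}.\end{cases}$$

**Corollary 4.1.** *Let $n\to\infty$ under (2), with $p\ge n^{1+\varepsilon}$. The bound $\mathcal R_\infty(X,K)=O(\sqrt{\log p/n})$*

1. *forces $K^2=O(n\log p\log\log p)$, whatever the design;*
2. *holds for some weakly correlated design if and only if $K^2=O(n)$;*
3. *holds for the Gaussian design, with probability tending to one, if and only if $K^2\log p=O(n)$.*

*Proofs.* See Appendix A.7.

**Remark 4.1.** Chen et al. [6] measure the $\ell_\infty$ error against $\|X^T\zeta\|_\infty/n$, where $\zeta$ is the noise. For Gaussian noise this is $O(\sqrt{\log p/n})$ with high probability. Part 1 therefore shows that independent noise does not remove the quadratic barrier for estimation. Part 3 gives their conjectured sample size for the estimation problem in this range of $p$, and it does so without adversarial noise. Part 2 shows that the logarithm is a cost of choosing a Gaussian design.

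## 5 Conclusion

Once $p\ge2n$, estimating all $K$-sparse vectors at the rate $\sqrt{\log p/n}$ in $\ell_\infty$ requires nearly $K^2$ observations, whichever design and estimator are used. Below that sample size the error is $K/n$ up to logarithms. In the linear model, an algebraic design and one nonlinear correction of SDAR give the optimal order among all designs for $K\ge p^{1/2+\varepsilon}$. Among weakly correlated designs they do so outside a narrow window.

Two questions remain open. The first is whether strongly correlated designs can gain a logarithmic factor when $K<\sqrt p$. The second is the exact logarithmic factor for non-Gaussian responses.

## A Appendix

### A.1 Proof of Lemma 2.1

Gaussian integration by parts gives $\Phi^{(k)}(\eta)=E[\phi(\eta+Z)H_k(Z)]$. Since $\phi$ is odd, (1) is equivalent to part 2.

Put $\alpha'_l=\alpha_le^{-l^2\omega^2/2}$. Then $E\,\alpha_l\sin(l\omega(\eta+Z))=\alpha_l'\sin(l\omega\eta)$, and (1) becomes
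$$\sum_{l=1}^J\alpha'_l\,l^k=(-1)^{(k-1)/2}\omega^{-k}E[Z1\{|Z|>\lambda\}H_k(Z)],\qquad k=1,3,\dots,2J-1 .$$
The matrix is a scaled Vandermonde matrix in $l^2$, so it is invertible. Since $\omega$ is bounded below, Cauchy–Schwarz gives
$$|\alpha_l'|\le C\omega^{-1}e^{-\lambda^2/4},\qquad |\alpha_l|\le Ce^{-\lambda^2/4}(e+1/\kappa)^{\gamma/10}.$$

Hence $|\Phi(\eta)-\eta|\le\lambda+C/\omega\le Cb$, which is part 1. Part 4 follows from $1/\kappa\le p$ and $\lambda\le C\sqrt{\log p}$.

For $|\eta|\le1$ we have $P(|\eta+Z|>\lambda)\le Ce^{-\lambda^2/4}$. By Hölder's inequality,
$$\|\phi(\eta+Z)\|_8^2\le Ce^{-\lambda^2/32}(e+1/\kappa)^{\gamma/5}.$$
This is at most $C/\kappa$ for $\kappa\ge1$ and at most $C\kappa^{-1/5}$ for $\kappa<1$. Both are at most $Cb^2/\kappa$. ∎

### A.2 Proof of Theorem 3.1

We begin with three lemmas. For a signed measure $\nu$, let $\|\nu\|$ be its total variation and $M_k=\int z^k\,d\nu$ its moments.

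**Lemma A.1.** *For every integer $D\ge1$ and $a>0$ there is a signed measure $\nu$ on $[-a,a]$ with $\|\nu\|\le1/b$, where $b=a/D$, such that*
$$\int P\,d\nu=P'(0)\quad\text{for all polynomials of degree at most }D.$$
*Given $\kappa>0$ and an integer $D_0\ge1$, one can choose $D\ge D_0$ and $a$ so that*
$$b\ge C(D_0)^{-1}\psi(\kappa),\qquad \chi^2:=\sum_{k>D}M_k^2/k!\le\kappa/b^2 .$$

*Proof.* Bernstein's polynomial inequality [8] states that $|P'(0)|\le(D/a)\max_{[-a,a]}|P|$. The Hahn–Banach and Riesz theorems then give $\nu$.

Since $|M_k|\le a^k/b$, it suffices to arrange $\sum_{k>D}a^{2k}/k!\le\kappa$. If $\kappa\ge1$, take $D=D_0$ and $a^2=\log(1+\kappa)$. If $\kappa<1$, take $D=D_0+\lceil\log(1/\kappa)\rceil$ and $a^2=D/e^2$. Then $a^{2k}/k!\le e^{-k}$ for $k>D$, and $b=1/(e\sqrt D)$. ∎

The next lemma is the main step. It shows that random sparse vectors can imitate a dense perturbation of the coefficients.

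**Lemma A.2.** *Assume $c''\le1$. Let $u\in\mathbb R^p$ satisfy $u_j=0$ and $Xu=x_j$. Let $\nu$ be as in Lemma A.1, and let $t>0$ satisfy*
$$t\|u\|_1\|\nu\|\le K/10. \tag{3}$$
*Suppose that the power function $G(\theta)$, $\theta\in\mathbb R^n$, of every test satisfies*
$$t\,\Big|\sum_iu_i\Big\{\int G(\theta+zx_i)\,\nu(dz)-x_i^T\nabla G(\theta)\Big\}\Big|\le\frac1{10}\quad\text{for all }\theta. \tag{4}$$
*Then no test of $\beta_j^*=0$ against $\beta^*_j=-t$ has both error probabilities at most $1/4$ over all $K$-sparse vectors. In particular, $\mathcal R_{\rm co}(X,K)\ge t/2$.*

*Proof.* On pairs $(i,z)$ define the signed measure $\Lambda$ that equals $tu_i\nu$ on $\{i\}\times[-a,a]$. Its total mass is zero. By (3), its positive and negative parts $\Lambda_\pm$ therefore have a common mass $m_0\le K/20$.

For $s\in[0,1]$, take a Poisson process with intensity $\Lambda_s=(1-s)\Lambda_-+s\Lambda_+$. Let $B_s$ be the sum of $ze_i$ over its points. Put $\beta_s=B_s-ste_j$ and $\theta_s=X\beta_s$. The $j$th coordinate of $\beta_s$ is $-st$. By Markov's inequality the process has fewer than $K$ points with probability at least $0.95$, and then $\beta_s$ is $K$-sparse.

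We have
$$EG(\theta_s)=e^{-m_0}\sum_{k\ge0}\frac1{k!}\int G\Big(\sum_{l\le k}z_lx_{i_l}-stx_j\Big)\,d\Lambda_s^{\otimes k}.$$
Both $G$ and $\nabla G$ are bounded, the latter because $c''\le1$. We may therefore differentiate term by term:
$$\frac d{ds}EG(\theta_s)=t\,E\Big[\sum_iu_i\int G(\theta_s+zx_i)\,\nu(dz)-x_j^T\nabla G(\theta_s)\Big].$$
Since $x_j=\sum_iu_ix_i$, condition (4) gives $|EG(\theta_1)-EG(\theta_0)|\le0.1$.

Each of $\beta_0,\beta_1$ lies in the parameter set with probability at least $0.9$. A test with both errors at most $1/4$ would thus have $EG(\theta_0)\le0.35$ and $EG(\theta_1)\ge0.65$, a contradiction. ∎

The proof applies to any parameter set that contains each of $\beta_0,\beta_1$ with probability at least $0.9$.

**Lemma A.3.** *Let $W\subset\ker X$ be a subspace of vectors supported on $N$ given coordinates, with $\dim W\ge\pi N$ for some $\pi>0$. Then there are $j$ and $v\in W$ with $v_j=1$ and $\|v\|_2^2\le1/\pi$. The vector $u=e_j-v$ satisfies $u_j=0$, $Xu=x_j$ and $\|u\|_2^2\le1/\pi-1$.*

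*Proof.* The orthogonal projection $\Pi$ onto $W$ has trace at least $\pi N$, so some $\Pi_{jj}\ge\pi$. Take $v=\Pi e_j/\Pi_{jj}$. ∎

*Proof of Theorem 3.1.* Each of the $p$ vectors $\sqrt{\log p/n}\,e_j$ gives a law with Kullback–Leibler divergence at most $\frac12\log p$ from the law at zero. Fano's inequality gives $\mathcal R_\infty\ge\frac12\sqrt{\log p/n}$.

For the second term, apply Lemma A.3 to $2n$ columns with $\pi=1/2$. This gives $\|u\|_2\le1$ and $\|u\|_1\le\sqrt{2n}$. Set
$$D=\lceil\log n\rceil,\quad R=\sqrt{D/n},\quad a=R/e^2,\quad b=a/D,\quad t=\frac{Kb}{50\sqrt n}.$$
Then (3) holds, and $t\asymp K/(n\sqrt{\log n})$.

To check (4), note that for a single response $Y$ and $|\tau|\le1$,
$$|E_\theta e^{\mathrm i\tau Y}|\ge1-\tau^2c''(\theta)/2\ge e^{-\tau^2}.$$
Its density therefore extends analytically to the parameters $\theta+\mathrm i\tau$ with $|\tau|\le 1$, and has $L^1$ norm at most $e^{\tau^2}$ there. Since $R\max|X_{li}|\le1$, the function $g(z)=G(\theta+zx_i)$ is analytic on $|z|\le R$, with $|g|\le e^{nR^2}=e^D$. By Cauchy's estimates and the exactness of $\nu$ up to degree $D$,
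$$\Big|\int g\,d\nu-g'(0)\Big|\le\|\nu\|\sum_{k>D}e^{D-2k}\le\|\nu\|/n .$$
By (3), the left side of (4) is at most $K/(10n)\le1/10$.

It remains to check the norm constraint. We have $|E(B_s)_i|\le tD|u_i|$, and the variances of the coordinates sum to at most $Ka^2/20$. Since $Ka^2\le2e^{-4}$, this gives $E\|B_s\|_2^2\le0.003$. Also $t\le0.01$. Hence $\beta_s$ is $K$-sparse and in the unit ball with probability at least $0.9$, and Lemma A.2 applies. ∎

### A.3 Proof of Theorem 3.2

The term $\sqrt{\log p/n}$ is obtained as above. The term $1/\sqrt n$ follows from Pinsker's inequality applied to $0$ and $e_1/(2\sqrt n)$.

For the other terms, replace $X$ by $X/\sqrt n$ and $\beta^*$ by $\sqrt n\beta^*$. Then $Q=X^TX$ has diagonal entries at most one, and all errors are multiplied by $\sqrt n$.

Take $\nu,b,\chi$ from Lemma A.1, with $\kappa$ and $D_0$ chosen below. Define the positive semidefinite matrix
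$$\Sigma=\sum_{k>D}\frac{M_k^2}{k!}\,Q^{\circ k},$$
where $Q^{\circ k}$ is the entrywise power. Its diagonal entries are at most $\chi^2$.

For a test $T$ and $\zeta\sim N(0,I_n)$, the sum in (4) equals $E[T(\theta+\zeta)\ell]$, where
$$\ell=\sum_iu_i\Big\{\int e^{zx_i^T\zeta-z^2\|x_i\|_2^2/2}\,\nu(dz)-x_i^T\zeta\Big\}.$$
The exponentials indexed by $(i,z)$ and $(i',z')$ have inner product $e^{zz'Q_{ii'}}$. The first of them has inner product $zQ_{ii'}$ with $x_{i'}^T\zeta$. Since $M_1=1$ and the other moments up to order $D$ vanish, $E\ell^2=u^T\Sigma u$. So (4) holds whenever
$$t\sqrt{u^T\Sigma u}\le1/10. \tag{5}$$

(i) Keep only $2n$ columns, and take $D_0=1$ and $\kappa=n/K^2$. The trace of $\Sigma$ is at most $2n\chi^2$. Hence $\Sigma\preceq4\chi^2I$ on the orthogonal complement of its top $\lfloor n/2\rfloor$ eigenvectors.

Let $W$ be the intersection of this complement with $\ker X$. Then $\dim W\ge n/2$. Lemma A.3 with $\pi=1/4$ gives $u=e_j-v$ with
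$$\|u\|_1\le3\sqrt n,\qquad \sqrt{u^T\Sigma u}\le\chi+2\chi\|v\|_2\le5\chi .$$
Thus $t=Kb/(50\sqrt n)$ satisfies (3) and (5). Lemma A.2 gives the claim.

(ii) Take $D_0=\lceil1/\gamma\rceil$ and $\kappa=N/K^2$. On the $N$ columns in (A2), $\|Q^{\circ k}\|_{\rm op}\le1+N^{1-\gamma k}\le2$ for $k>D$. So $\Sigma\preceq2\chi^2I$ there.

Suppose $u$ is supported on these columns, with $u_j=0$, $Xu=x_j$ and $\|u\|_2\le\Gamma/\sqrt N$. Then $t=Kb/(20\Gamma)$ satisfies (3) and (5). In the original scale this gives
$$\mathcal R_{\rm co}(X,K)\gtrsim\frac{K\psi(N/K^2)}{\Gamma\sqrt n}. \tag{6}$$
Lemma A.3 with $\pi=1-n/N$ provides such a $u$ with $\Gamma=\sqrt{2n}$. ∎

### A.4 Proof of Theorem 3.3

Replace $X,y^\pm,\beta^*$ by $X/\sqrt n,\ y^\pm/\sqrt2,\ \beta^*/\sigma$. The columns then have unit length, and $y^\pm=X\beta^*+\zeta^\pm$ with independent standard Gaussian noise vectors. The output becomes $\hat\beta=\tilde\beta+d-(Q-I)\phi(d)$.

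The first lemma is the standard analysis of SDAR [9, 13].

**Lemma A.4.** *With probability at least $1-2/p$, we have $\|\tilde\beta-\beta^*\|_2\le C\sqrt{K\log p}$.*

*Proof.* With this probability, $\|X^T\zeta^+\|_\infty\le\lambda_1:=2\sqrt{\log p}$. Put $\delta=\delta_{3K}\le1/4$, $\Delta_k=\|\beta^k-\beta^*\|_2$ and $A^*={\rm supp}(\beta^*)$. The vector thresholded in iteration $k$ is
$$z=\beta^*+(I-Q)(\beta^k-\beta^*)+X^T\zeta^+ .$$
Since $\|z_{A^*\setminus A^k}\|_2\le\|z_{A^k\setminus A^*}\|_2$,
$$\|\beta^*_{A^*\setminus A^k}\|_2\le\sqrt2\,\|(z-\beta^*)_{A^k\triangle A^*}\|_2\le\sqrt2\,\delta\Delta_k+2\sqrt K\lambda_1 .$$
The normal equations give $\|(\beta^{k+1}-\beta^*)_{A^k}\|_2\le\delta\Delta_{k+1}+\sqrt K\lambda_1$. Therefore $\Delta_{k+1}\le\frac12\Delta_k+4\sqrt K\lambda_1$.

Finally, $Q_{A^*A^*}\beta^*_{A^*}=X_{A^*}^T(y^+-\zeta^+)$ gives $\Delta_0\le C(\|y^+\|_2+\sqrt K\lambda_1)$. The prescribed number of iterations is therefore enough. ∎

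The second lemma is a moment bound for weakly correlated Gaussian variables. Its first step is an inequality of Taqqu [20].

**Lemma A.5.** *Let $\xi\sim N(0,Q)$ with $Q_{ii}=1$, let $q$ be even, and suppose $\varrho=\sqrt{q\mu}\le1/2$. Define*
$$\mathcal N(f)=\sum_{k\ge0}\varrho^k\,|E f(Z)H_k(Z)|/\sqrt{k!}.$$
*If $|w_i|\le1$ and $\|f_i(Z)\|_{4q}\le B$ for all $i$, then*
$$\Big\|\sum_iw_if_i(\xi_i)\Big\|_q\le e^3\big(U+\sqrt{qV}+qB\big),$$
*where $U=\sum_i\mathcal N(f_i)$ and $V=\sum_i\|f_i(Z)\|_8^2$.*

*Proof.* Let $|I|\le q$. By the diagram formula, $E\prod_{i\in I}H_{k_i}(\xi_i)$ is a sum over pairings of products of $\frac12\sum k_i$ off-diagonal entries of $Q$. The number of pairings is $E\prod_{i\in I} H_{k_i}(Z)$. Hölder's inequality and the hypercontractive bound $\|H_k(Z)\|_q\le q^{k/2}\sqrt{k!}$ give
$$\Big|E\prod_{i\in I}H_{k_i}(\xi_i)\Big|\le\prod_{i\in I}\varrho^{k_i}\sqrt{k_i!}.$$

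Since $\|Q_{II}-I\|_{\rm op}\le1/4$, the law of $\xi_I$ has a square integrable density with respect to the standard Gaussian measure. Hermite expansions can thus be integrated term by term. This yields $|E\prod_{i\in I}g_i(\xi_i)|\le\prod_{i\in I}\mathcal N(g_i)$ for square integrable $g_i$.

For $2\le k\le q$, Cauchy–Schwarz and Hölder's inequality give
$$\mathcal N(f_i^k)\le2\|f_i(Z)^k\|_2\le2\|f_i(Z)\|_8^2B^{k-2}.$$
Expanding the $q$th power, we obtain for $0<s\le1/B$
$$E\Big(\sum_iw_if_i(\xi_i)\Big)^q\le\frac{q!}{s^q}\prod_i\Big(1+\sum_{k=1}^q\frac{\mathcal N(f_i^k)s^k}{k!}\Big)\le\Big(\frac qs\Big)^qe^{sU+2s^2V}.$$
Take $s=q/(U+\sqrt{qV}+qB)$. ∎

*Proof of Theorem 3.3.* Condition on $y^+$ in the event of Lemma A.4. Put $h=\beta^*-\tilde\beta$ and $\eta=Qh$. Then $d=\eta+\xi$ with $\xi\sim N(0,Q)$. With $f_i(z)=\phi(\eta_i+z)-\Phi(\eta_i)$,
$$\hat\beta_j-\beta^*_j=\xi_j+\sum_{i\ne j}Q_{ij}\{h_i-\Phi(\eta_i)\}-\sum_{i\ne j}Q_{ij}f_i(\xi_i). \tag{7}$$
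We have $\mu\le\delta_{3K}\le p^{-\gamma}$, $\varrho\le p^{-\gamma/3}$ and $b=\psi(\kappa)\gtrsim(\log p)^{-1/2}$. By Lemma 2.1(4) we may take $B=Cp^{\gamma/10}$. The same bound gives $\sup|\Phi^{(k)}|\le B\sqrt{k!}$ for $k\ge1$.

Let $S$ consist of the support of $h$ and the indices of the $K$ largest absolute entries of $(Q-I)h$. Then $|S|\le3K$ and
$$\|(\eta-h)_S\|_2\le Cp^{-\gamma}\sqrt{K\log p}.$$
Consequently $|\eta_i|\le p^{-\gamma/3}$ for $i\notin S$.

For $i\notin S$ and $0\le k\le J$, Taylor's theorem and Lemma 2.1(2) give $|\Phi^{(k)}(\eta_i)|\le CB|\eta_i|^J$. Since $Ef_i(Z)H_k(Z)=\Phi^{(k)}(\eta_i)$ for $k\ge1$,
$$|\Phi(\eta_i)|+\mathcal N(f_i)\le CB(|\eta_i|^J+\varrho^J)\le C/p,\qquad i\notin S .$$

By Lemma 2.1(1), the deterministic sum in (7) is therefore at most
$$\mu\big(\|(\eta-h)_S\|_1+CKb+C\big)\le C\mu(Kb+1)$$
in absolute value.

For $i\in S$ we have $\mathcal N(f_i)\le2\varrho B$, because $f_i$ is centered. Together with Lemma 2.1(3), this gives
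$$U\le6K\varrho B+C\le C(Kb+1),\qquad qV\le3qKB^2+Cqpb^2/\kappa=3qKB^2+CK^2b^2 .$$
Moreover $B\sqrt{qK}\le Kb+qB^2/b$, and $\mu q(B+B^2/b)\le C$. Lemma A.5 and (7) now give
$$\|\hat\beta_j-\beta^*_j\|_q\le C\big(\sqrt q+\mu K\psi(qp/K^2)\big).$$

For (i), apply Markov's inequality with $q=2$. For (ii), each coordinate exceeds $e$ times this bound with probability at most $e^{-q}\le p^{-2}$, and we take a union bound. Multiplying the argument of $\psi$ by a constant changes its value by a bounded factor. Returning to the original scale completes the proof. ∎

### A.5 Proof of Theorem 3.4

Put $g(\beta)=X^Tc'(X\beta)/n$ and $\bar g(\beta)=Eg(\beta)$. With probability tending to one, the following hold for all $\beta,\beta'\in\Theta$ and all $2K$-sparse unit vectors $w$:
$$\|Xw\|_2^2\le n,\qquad \big|w^T\{g(\beta)-g(\beta')-\bar g(\beta)+\bar g(\beta')\}\big|\le C\sqrt K\lambda_0\|\beta-\beta'\|_2+\frac1n. \tag{8}$$
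The first bound is the usual restricted isometry estimate [10].

In the second, the summands are subexponential with norm $O(\|\beta-\beta'\|_2)$, since $c'$ is Lipschitz. Apply Bernstein's inequality on a $p^{-3}$-net of the triples $(\beta,\beta',w)$, whose logarithmic size is $O(K\log p)$. On the event $\|X\|_{\rm op}^2\le Cp$ the expression is $O(p)$-Lipschitz, so the bound extends from the net.

Fix such an $X$. By Hoeffding's inequality, $\beta^*$ belongs to the stated set with probability at least $1-3/p$. Let $\hat\beta$ be any element, and put
$$h=\hat\beta-\beta^*,\qquad \Delta=g(\hat\beta)-g(\beta^*)=\nabla\mathcal L(\hat\beta)-\nabla\mathcal L(\beta^*).$$
Then $\|\Delta\|_\infty\le2\lambda_0$.

For a row $x$ of $X$, the Jacobian $\nabla\bar g(\beta)=E[c''(x^T\beta)xx^T]$ has eigenvalues between two positive constants on the unit ball. Applying (8) with $w=h/\|h\|_2$, and taking $c_0$ small, gives $\|h\|_2\le C\sqrt K\lambda_0$. Consequently
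$$|\hat\beta^T\Delta|\le2\lambda_0+|h^T\nabla\mathcal L(\beta^*)|\le2\lambda_0+CK\lambda_0^2 .$$

By rotation invariance, $H=\nabla\bar g(\hat\beta)=\alpha I+\alpha'vv^T$, where $v$ is a unit vector parallel to $\hat\beta$. Since $c''$ is Lipschitz, $|\alpha'|\le C\|\hat\beta\|_2$. Hence $w=H^{-1}e_j$ is a combination of $e_j$ and $\hat\beta$ with bounded coefficients. It follows that $|w^T\Delta|\le C(\lambda_0+K\lambda_0^2)$.

Taylor's theorem and (8) finally give
$$|h_j|=|w^THh|\le|w^T\{\bar g(\hat\beta)-\bar g(\beta^*)\}|+C\|h\|_2^2\le C(\lambda_0+K\lambda_0^2).\qquad∎$$

### A.6 Proof of Lemma 4.1

Scale the columns to unit length. We use two classical facts [18]. First, the signs $(-1)^{{\rm Tr}f(z)}$, $z\neq0$, are $2r$-wise independent. Second, a polynomial $f$ of odd degree satisfies the Weil–Carlitz–Uchiyama bound
$$\Big|\sum_{z\in\mathbb F_{2^m}}(-1)^{{\rm Tr}f(z)}\Big|\le(\deg f-1)2^{m/2}.$$

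The $p$ sampled polynomials are distinct with probability at least $1-p^22^{-mr}\to1$. Applying the bound to their differences gives $\mu\le C/\sqrt n$. For the Gaussian design, $\mu\le C\sqrt{\log p/n}$ follows from concentration on the sphere and a union bound.

For $\delta_{3K}$ we give a short argument in the spirit of [1, 11]. In both designs, $E(v^Tx_j)^{2r}\le C(\|v\|_2^2/n)^r$ for fixed $v$. With $\tau=n^{\varepsilon/8-1/2}$, Markov's inequality gives
$$P(|v^Tx_j|>\tau\|v\|_2)\le Cn^{-r\varepsilon/4}\le p^{-6}.$$

Write $v_I=\sum_{i\in I}x_i$. Call $j\notin I$ *bad* for $I$ if $|v_I^Tx_j|>\tau\|v_I\|_2$. By independence, a set of size $k\ge1$ has at least $k/2$ bad indices with probability at most $p^{-5k/2}$. A union bound shows that, with probability tending to one, every nonempty $I$ has fewer than $|I|/2$ bad indices.

Put $s=3K$ and $\tau'=\tau\sqrt{1+\delta_s}$. We claim that disjoint sets with $|I|\le|I'|\le s$ satisfy
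$$|v_I^Tv_{I'}|\le4\tau'|I'|\sqrt{|I|}.$$
We use induction on $|I|$, the empty case being trivial. Let $I''$ be the set of indices in $I'$ that are bad for $I$. The other indices contribute at most $\tau'|I'|\sqrt{|I|}$. The induction hypothesis for the pair $(I'',I)$ bounds the remaining contribution by $4\tau'|I|\sqrt{|I|/2}$. Since $1+2\sqrt2<4$, the claim follows. In particular, $|v_I^Tv_{I'}|\le\vartheta\sqrt{|I||I'|}$ with $\vartheta=4\tau'\sqrt s$.

A nonnegative $s$-sparse vector $u$ equals $\int_0^\infty1_{\{i:u_i>t\}}\,dt$. With $u_{(k)}$ its decreasing rearrangement,
$$\int_0^\infty|\{i:u_i>t\}|^{1/2}dt\le\sum_k\frac{u_{(k)}}{\sqrt k}\le\sqrt{\log(es)}\,\|u\|_2 .$$
Splitting into positive and negative parts gives $|u^TQu'|\le2\vartheta\log(es)\|u\|_2\|u'\|_2$ for disjointly supported $s$-sparse vectors.

For a uniformly random subset $I$ of the coordinates, $u^T(Q-I)u=4E\,u_I^TQ_{II^c}u_{I^c}$. Hence
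$$\delta_s\le4\vartheta\log(es)\le C\sqrt{1+\delta_s}\;n^{-3\varepsilon/8}\log n .$$
Therefore $\delta_s\le n^{-\varepsilon/4}\le p^{-\varepsilon^2/4}$. ∎

### A.7 Proofs of Theorems 4.1 and 4.2 and Corollary 4.1

*Proof of Theorem 4.1.* The upper bounds follow from Theorem 3.3 and Lemma 4.1, which also shows that the BCH design is weakly correlated. The lower bounds follow from Theorem 3.2. For (ii), use $N=p$ and $\gamma=\varepsilon^2$ in (A2).

All values of $\psi$ that occur lie between constant multiples of $(\log p)^{-1/2}$ and $(\log p)^{1/2}$. Moreover, $\psi(\kappa\log p)\asymp\psi(\kappa)$ when $\kappa\ge\log p$ or $\kappa\le(\log p)^{-2}$. In between, their ratio is $O(\log\log p)$. ∎

*Proof of Theorem 4.2.* The upper bounds follow from Theorem 3.3 and Lemma 4.1.

For the lower bounds, scale the columns to unit length and condition on $x_1$. For $i\ge2$ write
$$x_i=\rho_ix_1+\sqrt{1-\rho_i^2}\,w_i .$$
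The $w_i$ are independent, uniform on the unit sphere of $x_1^\perp$, and independent of the $\rho_i$.

Let $N=\lfloor p^{1-\varepsilon/4}\rfloor$, so that $n/N\to0$. For a small constant $c_1>0$, Gaussian tail bounds give $P(|\rho_i|\ge c_1\sqrt{\log p/n})\ge p^{-\varepsilon/8}$. With probability tending to one there are thus at least $N$ such indices. Let $I$ consist of the first $N$ of them, and put $\rho'=(\rho_i/\sqrt{1-\rho_i^2})_{i\in I}$.

Let $\Pi$ be the projection of $\mathbb R^I$ onto the kernel of the matrix with columns $(w_i)_{i\in I}$. Its law is invariant under signed permutations, so $E\Pi$ is a multiple of the identity. Since $I-\Pi$ has rank at most $n$, conditionally on the $\rho_i$,
$$E\|\rho'-\Pi\rho'\|_2^2\le(n/N)\|\rho'\|_2^2.$$
Hence $\|\Pi\rho'\|_2^2\gtrsim N\log p/n$ with probability tending to one.

Set $u'=\Pi\rho'/\|\Pi\rho'\|_2^2$. Define $u_i=u_i'/\sqrt{1-\rho_i^2}$ on $I$ and $u_i=0$ elsewhere. Then $Xu=x_1$. Since $\mu\le1/2$, we also have $\|u\|_2\le C\sqrt{n/(N\log p)}$.

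The columns in $I$ satisfy (A2) by Lemma 4.1. Applying (6) with $\Gamma=C\sqrt{n/\log p}$ gives
$$\mathcal R_\infty(X,K)\gtrsim\frac{K\sqrt{\log p}}{n}\,\psi(N/K^2).$$
The last factor has order $\sqrt{\log p}$ in the first regime and $1/\sqrt{\log p}$ in the second. Theorem 3.2(i) supplies the term $\sqrt{\log p/n}$. ∎

*Proof of Corollary 4.1.* By Theorem 4.1(i), the stated rate forces $s/\log(e+s)=O(\log p)$ for $s=K^2/n$. This gives part 1.

The risk is nondecreasing in $K$. For parts 2 and 3 it therefore suffices to consider $K\le\sqrt n\log n$. Such $K$ are at most $p^{1/2-\varepsilon/4}$. Apply Theorem 4.1(ii), and Theorem 4.2 with $\varepsilon/4$ in place of $\varepsilon$. The risks in parts 2 and 3 then have orders
$$\sqrt{\frac{\log p}n}\Big(1+\frac K{\sqrt n}\Big)\qquad\text{and}\qquad\sqrt{\frac{\log p}n}\Big(1+K\sqrt{\frac{\log p}n}\Big),$$
respectively. ∎
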